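\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\bi}[1]{\boldsymbol{#1}}
\newcommand{\gCov}{\mathrm{gCov}}
\newcommand{\low}{\underline{\rho}}

\begin{document}

\title{When does a group of relevant features survive\\ Gini distance correlation screening?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that each of $q$ features has Gini distance correlation (GDC) at least $t$ with a class label. How small can the GDC of the group be? The answer changes abruptly at $t_c=(1-p_*)/(2-p_*)$, where $p_*$ is the smallest class probability. For two balanced classes, $t_c=1/3$. If $t_c<t<1$, the smallest group GDC is of order $1/q$. If $t<t_c$, it is $\exp\{-\Theta(q^{2/3}\log^{1/3}q)\}$. Under a second moment condition the threshold stays in place, and the two orders become $1$ and $\exp\{-\Theta(\sqrt q)\}$. Below the threshold we find the order of the exponent jointly in $q$ and $t$. For a fixed group size and a weak signal, the smallest group GDC is of order $t^q$. The lower bounds allow any dependence among the features and any number of classes. As a consequence, we determine the order of the largest group size at which GDC screening is sure to keep a group of relevant features.
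\end{abstract}

\noindent{\bf Keywords:} Energy distance; Gini distance correlation; Group screening; Phase transition; Sure screening.

\vskip.2cm
\noindent{\it MSC 2020 subject classification}: 62H30, 62H20, 60E15

\section{Introduction}
Feature screening reduces an ultrahigh-dimensional problem by keeping the predictors that depend most strongly on the response. Fan and Lv \cite{FL} measured the dependence by the Pearson correlation, and Li, Zhong and Zhu \cite{LZZ} by the distance correlation. Cui, Li and Zhong \cite{CLZ} used a Cram\'er--von Mises index for a categorical response. Sang and Dang \cite{SD} ranked whole groups of predictors by the Gini distance correlation (GDC) of \cite{DNCZ}. Their sure screening theorem assumes a lower bound on the GDC of each active group. Groups, however, are often assembled from what is known about their members. In the breast cancer study of \cite{SD}, for instance, one family of groups is formed by sorting the genes by marginal GDC. This raises a question that does not seem to have been studied. If every member of a group is strongly correlated with the label, how strongly must the group be correlated with it?

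The numerator of the GDC is an average of energy distances, and these can lose sensitivity in high dimension. Ramdas {\it et al.} \cite{RRPSW} observed a polynomial loss of power for kernel and distance based tests. Chakraborty and Zhang \cite{CZ} showed that, to first order, the energy distance detects only means and traces of covariance matrices. Closest to our work, Yan and Zhang \cite{YZ} expanded it to every order under a factor model. They obtained polynomial decay in the dimension, with a power that grows with the number of matching moments. These expansions give no lower bound in terms of the marginal correlations, and they do not tell how strong the marginal dependence can be when the decay occurs.

Lower bounds are available from comparisons between probability metrics. For laws on a fixed ball of $\mathbb R^q$, Hertrich {\it et al.} \cite{HWAH} bounded the Wasserstein distance by a power of the energy distance. Their theorem implies that a marginal energy distance $t$ forces a joint energy distance of order at least $t^{2q+2}$. Related comparisons for energy and sliced distances appear in \cite{GJPS,CFFM,NS}. That line of work concerns exponents in a fixed dimension.

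In this paper, we answer the question by lower bounds and matching examples. The main findings are the following.
\begin{enumerate}
\item There is an explicit threshold $t_c\in[1/3,1/2)$ for the marginal GDC. Above it, the group GDC is at least of order $1/q$, whatever the distribution.
\item Below $t_c$, the group GDC can decay faster than any power of $q$. We find the order of its logarithm in the worst case, for every group size and every moment condition of order between one and two.
\item For a fixed group size, the best exponent in a bound of the form $c_qt^\gamma$ is $\gamma=q$.
\item Without tail conditions, the largest group size that is safe for screening $n$ observations is a power of $n$ above $t_c$. Below $t_c$, it is of order $(\log n)^{3/2}/(\log\log n)^{1/2}$.
\end{enumerate}

Section \ref{sec:main} recalls the GDC and states the theorems. Section \ref{sec:ex} describes the extremal distributions, and Section \ref{sec:con} discusses a remedy and what is left open. The proofs are collected in the Appendix.

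\section{Group correlation and marginal correlations}\label{sec:main}
Let $Y$ take the values $1,\dots,K$, $K\ge2$, with probabilities $p_k>0$. Number the classes so that $p_1=p_*=\min_kp_k$. Let $\bi X=(X_1,\dots,X_q)^T$ be a group of nondegenerate features with finite means. Its law is $F$, and its law given $Y=k$ is $F_k$. A prime denotes an independent copy.

\subsection{Gini distance correlation}
Write $\Delta(\bi X)=\E\|\bi X-\bi X'\|$ for the Gini mean difference of $F$, and $\Delta(\bi X|k)$ for that of $F_k$. The Gini covariance and the GDC of $\bi X$ with $Y$ are
\[
\gCov(\bi X)=\Delta(\bi X)-\sum_kp_k\Delta(\bi X|k),\qquad \rho(\bi X)=\frac{\gCov(\bi X)}{\Delta(\bi X)}.
\]
Put $\Delta_j=\Delta(X_j)$. Jensen's inequality and the triangle inequality give
\begin{equation}\label{Delta}
\Big(\sum_j\Delta_j^2\Big)^{1/2}\le\Delta(\bi X)\le\sum_j\Delta_j .
\end{equation}
Jensen's inequality also shows that adding an independent vector cannot decrease $\Delta$.

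Let $\nu=P-Q$ be a difference of two laws with finite means. Their energy distance is $\En(\nu)=-\iint\|\bi x-\bi y\|\,d\nu(\bi x)d\nu(\bi y)$. Expanding the definitions yields
\begin{equation}\label{gcov}
\gCov(\bi X)=\sum_kp_k\,\En(F_k-F)=\frac12\sum_{k,l}p_kp_l\,\En(F_k-F_l).
\end{equation}
With $\hat\nu(\bi u)=\int e^{i\bi u^T\bi x}d\nu$, we use the two representations
\begin{equation}\label{rep}
\En(\nu)=c(q)\int_{\mathbb R^q}\frac{|\hat\nu(\bi u)|^2}{\|\bi u\|^{q+1}}\,d\bi u=\sqrt{\frac2\pi}\int_0^\infty M_\tau(\nu)\,\frac{d\tau}{\tau^2}.
\end{equation}
Here $c(q)>0$, $c(1)=1/\pi$, and, for a standard normal vector $\bi G$,
\[
M_\tau(\nu)=\iint e^{-\tau^2\|\bi x-\bi y\|^2/2}\,d\nu(\bi x)d\nu(\bi y)=\E|\hat\nu(\tau\bi G)|^2 .
\]
The first representation is standard \cite{SR}. The second follows from $\int_0^\infty(1-e^{-\tau^2r^2/2})\tau^{-2}d\tau=r\sqrt{\pi/2}$.

\subsection{The smallest GDC of a group of relevant features}
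Let $t\in(0,1)$, $\alpha\in[1,2]$ and $B\ge1$. We consider two conditions.
\begin{description}
\item[G1] $\rho(X_j)\ge t$ for $j=1,\dots,q$.
\item[G2] $(\E|X_j-\E X_j|^\alpha)^{1/\alpha}\le B\Delta_j$ for $j=1,\dots,q$.
\end{description}
Condition \textbf{G1} says that every member is relevant. Condition \textbf{G2} holds automatically when $\alpha=1$, so that case covers all distributions. When $\alpha=2$, it bounds the standard deviation of each member by a multiple of its Gini mean difference. Neither condition restricts the scales of the members or the dependence among them.

For given class probabilities, $\alpha$ and $B$, define
\[
\low_q(t)=\inf\{\rho(\bi X):\ \bi X\in\mathbb R^q\text{ satisfies \textbf{G1} and \textbf{G2}}\},\qquad t_c=\frac{1-p_*}{2-p_*}.
\]
For $K$ balanced classes, $t_c=(K-1)/(2K-1)$. Our upper bounds on $\low_q(t)$ ask that $B$ be large enough, and this requirement is void when $\alpha=1$.

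\begin{theorem}\label{above}
Let $t_c<t<1$. Under \textbf{G1},
\begin{equation}\label{cubic}
\rho(\bi X)\ \ge\ \frac{(t-t_c)^3}{84}\,\frac{\sum_j\Delta_j^2}{\Delta(\bi X)^2}\ \ge\ \frac{(t-t_c)^3}{84\,q}.
\end{equation}
If $B\ge4/p_*$, there are $c,C>0$ depending only on $t,p_*,B$ such that
\[
c\,q^{1-2/\alpha}\le\low_q(t)\le C\,q^{1-2/\alpha}\qquad\text{for all }q.
\]
\end{theorem}

Thus, under the second moment condition, a marginal GDC above $t_c$ guarantees a group GDC bounded away from zero at every group size. Below $t_c$ the behavior is governed by the rate
\[
R(q,t)=\begin{cases}
(q/t^{\alpha})^{\frac2{2+\alpha}}\,\{\log(eqt^2)\}^{\frac{2-\alpha}{2+\alpha}},& qt^2>1,\\[3pt]
q\log\{e/(qt^2)\},& qt^2\le1.
\end{cases}
\]

\begin{theorem}\label{below}
(i) There is a constant $C$ depending only on $B$ such that \textbf{G1}--\textbf{G2} imply
\[
\rho(\bi X)\ge\exp\{-CR(q,t)\}.
\]
(ii) For each $t_0\in(0,t_c)$ there are $c,B_0>0$ depending only on $t_0$ and $p_*$ such that
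\[
\low_q(t)\le\exp\{-cR(q,t)\}\qquad\text{for all }q\ge1,\ 0<t\le t_0,\ B\ge B_0.
\]
\end{theorem}

For a fixed $t<t_c$, the quantity $\log(1/\low_q(t))$ is therefore of order $q^{2/3}\log^{1/3}q$ when $\alpha=1$, and of order $\sqrt q$ when $\alpha=2$. Together, the two theorems show that $t_c$ is the exact threshold.

The theory in \cite{SD} is written for groups of finite size and signals that tend to zero. In that regime we can determine $\low_q(t)$ up to a constant factor.

\begin{theorem}\label{fixed}
For each $q\ge2$ there is $c_q>0$ such that \textbf{G1} implies $\rho(\bi X)\ge c_qt^q$. Conversely, there are $C,B_0,t_1>0$ depending only on $q$ and $p_*$ such that $\low_q(t)\le Ct^q$ for $t\le t_1$ and $B\ge B_0$.
\end{theorem}

The sure screening theorem of \cite{SD} requires a group GDC of order at least $n^{-\kappa}$ for some $\kappa<1/2$. By Theorem \ref{fixed}, marginal correlations of order $n^{-\beta}$ guarantee this exactly when $\beta<1/(2q)$.

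The rapid decay does not need any interaction among the members. For conditionally independent copies of one feature, the constant in the exponent can be identified.

\begin{theorem}\label{iid}
Let $S$ be a real feature with $\rho(S)>0$ and variance $v^2<\infty$. Let $[-T,T]$ be the largest symmetric interval on which its $K$ class characteristic functions coincide, and suppose $T>0$. If, given $Y$, the members of $\bi X$ are independent copies of $S$, then
\[
\lim_{q\to\infty}\frac{\log\rho(\bi X)}{\sqrt q}=-\sqrt2\,vT .
\]
For every $t<t_c$ there is such an $S$ with $\rho(S)>t$ and with all moments finite.
\end{theorem}

For $K=2$, the Bayes error of these groups tends to zero exponentially in $q$. Their GDC vanishes while they become nearly perfect predictors.

\begin{remark}\rm
The lower bounds in Theorems \ref{below} and \ref{fixed} do not depend on $K$ or on the class probabilities, and (\ref{cubic}) depends on them only through $t_c$. They therefore apply with a diverging number of classes. The proofs of the first two use \textbf{G1} only for a member with the largest $\Delta_j$.
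\end{remark}

\subsection{Consequences for grouped feature screening}
From an i.i.d.\ sample of size $n$, compute the class frequencies $\hat p_k$, the average distance $\hat\Delta$ over all pairs, and the average distance $\hat\Delta(k)$ over the pairs in class $k$. The estimator in \cite{SD} is $\hat\rho=\{\hat\Delta-\sum_k\hat p_k\hat\Delta(k)\}/\hat\Delta$, which we set to zero when it is undefined. Their thresholding rule keeps a group if $\hat\rho\ge c_0n^{-\kappa}$. Fix $c_0>0$, $\kappa\in(0,1/2)$, the class probabilities, $\alpha$ and $t\ne t_c$, and fix a sufficiently large $B$. Define
\[
q_n^*=\begin{cases}
(\log n)^{1+\alpha/2}\,(\log\log n)^{\alpha/2-1},& t<t_c,\\
n^{\kappa\alpha/(2-\alpha)},& t>t_c,\ \alpha<2,\\
\infty,& t>t_c,\ \alpha=2.
\end{cases}
\]

\begin{theorem}\label{screen}
(i) If $q_n/q_n^*\to0$, every sequence of groups of size $q_n$ satisfying \textbf{G1}--\textbf{G2} is kept with probability tending to one.

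(ii) If $q_n/q_n^*\to\infty$, some sequence of groups of size $q_n$ satisfying \textbf{G1}--\textbf{G2} is discarded with probability tending to one.
\end{theorem}

By (i) with $q_n=1$, any given member of a group in (ii) would be kept if it were screened alone.

\section{Examples}\label{sec:ex}
The following constructions supply the upper bounds, and their properties are verified in the Appendix. In each of them, classes $2,\dots,K$ share one law, so that
\[
\gCov(\bi X)=p_*(1-p_*)\,\En(F_1-F_2).
\]
The members are exchangeable, and hence standardizing them does not change the GDC. Auxiliary random variables are independent of each other and of everything else.

\medskip
\noindent{\bf\textit{Example 3.1 (A mean shift with one spike)}}

Let $\xi=1\{Y=1\}$, let $J$ be uniform on $\{1,\dots,q\}$, and put $X_j=\xi+A\,1\{j=J\}$. The spike rarely affects a given member, but it affects almost every distance between two observations. This example attains the order in Theorem \ref{above}.

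\medskip
\noindent{\bf\textit{Example 3.2 (A strong feature with no low-frequency signal)}}

Let a feature be uniform on $\{-1,1\}$ in class 1, and zero in the other classes. Its Gini mean difference is $p_*(2-p_*)$ and its average within-class mean difference is $p_*$, so its GDC equals $t_c$. An arbitrarily small perturbation makes its class characteristic functions coincide near the origin (Lemma \ref{gap}). Copies of the perturbed feature $S$ fall under Theorem \ref{iid}.

There is also a bounded version. For every $t<t_c$ and every integer $N\ge3$, there is a bounded feature with GDC above $t$ whose conditionally independent copies have $\rho(\bi X)=O(q^{2-N})$. So the threshold is not caused by heavy tails.

\medskip
\noindent{\bf\textit{Example 3.3 (Sparse noise)}}

Let $\bi S$ consist of $q$ conditionally independent copies of $S$, and put $\bi X=\bi S+\bi Z+\bi W$. The $Z_j$ are i.i.d., equal to $1/t$ with probability $\epsilon$ and to zero otherwise. The vector $\bi W$ is supported on a uniformly chosen set $J$ of $s$ coordinates, where its entries are i.i.d.\ uniform on $[A,2A]$. For suitable $\epsilon$, $s$ and $A$, this example attains the rate in Theorem \ref{below}.

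\medskip
\noindent{\bf\textit{Example 3.4 (One informative member per observation)}}

Let $J$ be uniform on $\{1,\dots,q\}$. Put $X_J=S$, using the bounded version of $S$, and $X_j=AG_j$ for $j\ne J$. This example has sub-Gaussian tails and attains the order in Theorem \ref{fixed}.

\section{Conclusions and Discussion}\label{sec:con}
Marginal Gini correlations give a polynomial guarantee for the group when they exceed $t_c$. Below $t_c$, groups of polylogarithmic size can be screened out although each member has a fixed positive correlation with the label.

A simple safeguard is available. If the Euclidean distance in the GDC is replaced by the $\ell_1$ distance, the index becomes $\sum_j\Delta_j\rho(X_j)/\sum_j\Delta_j$, which is at least $t$ under \textbf{G1}. The larger of this index and $\rho(\bi X)$ inherits that bound and still characterizes independence. Coordinatewise statistics of this kind were proposed for testing in \cite{CZ,ShD}.

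We have not determined the order of $\low_q(t)$ at the single point $t=t_c$. The constants in the exponent of Theorem \ref{below} are also left open.

\section{Appendix}
Four lemmas precede the proofs of the theorems. The positive constants $c$ and $C$ may change from line to line. In Lemmas \ref{analytic} and \ref{key} they are absolute.

\begin{lemma}\label{thin}
Let $\bi U\sim P$ and $\bi V\sim Q$ be independent with finite means. Put $d=\E\|\bi U-\bi V\|$, $d_j=\E|U_j-V_j|$ and $D_j=d_j-\E|U_j-U_j'|-\E|V_j-V_j'|$. For every $\eta>0$,
\[
\sum_j(D_j-\eta d_j)_+^2\le\frac{21\,d}{\eta}\,\En(P-Q).
\]
\end{lemma}

\noindent{\bf Proof of Lemma \ref{thin}.}
Assume $d>0$, and translate so that $\E\bi U+\E\bi V=0$. Jensen's inequality gives $\E\|\bi U\|\le(\E\|\bi U-\bi U'\|+d)/2$, and similarly for $\bi V$. Since $\En(P-Q)\ge0$, we get $\E\|\bi U\|+\E\|\bi V\|\le2d$. In the same way, $\E|U_j|+\E|V_j|\le2d_j$.

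Fix $0<\tau\le\eta/(16d)$. Let $\tilde{\bi U}=\chi\bi U$, where $\chi\in\{0,1\}$ and $\Pr(\chi=1|\bi U)=e^{-\tau^2\|\bi U\|^2/2}$. Then $\Pr(\chi=0)\le\tau\E\|\bi U\|\le\eta/8$. Define $\tilde{\bi V}$ likewise and independently, and compute $\tilde D_j$ from $\tilde{\bi U}$ and $\tilde{\bi V}$.

Write $|x-y|=|x|+|y|-2m(x,y)$, where $m(x,y)=\min(|x|,|y|)1\{xy>0\}$. Then
\[
D_j=2\E m(U_j,U_j')+2\E m(V_j,V_j')-2\E m(U_j,V_j)-\E|U_j|-\E|V_j| .
\]
Passing to $\tilde{\bi U},\tilde{\bi V}$ does not increase the three subtracted expectations. For the first two terms, use $(1-\chi\chi')m(U_j,U_j')\le(1-\chi)|U_j'|+(1-\chi')|U_j|$ and independence. This gives
\[
\tilde D_j\ge D_j-\tfrac{\eta}{2}(\E|U_j|+\E|V_j|)\ge D_j-\eta d_j .
\]
On the other hand, $\tilde D_j\le|\E\tilde U_j-\E\tilde V_j|$. This follows from the triangle inequality, because the mean absolute deviation of a variable is at most its Gini mean difference.

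Expand the factor $e^{\tau^2\bi x^T\bi y}$ of the Gaussian kernel in its power series. Every term is positive semidefinite, and the linear term gives
\[
M_\tau(P-Q)\ge\tau^2\|\E\tilde{\bi U}-\E\tilde{\bi V}\|^2\ge\tau^2\sum_j(D_j-\eta d_j)_+^2 .
\]
Integrate over $\tau\le\eta/(16d)$ in (\ref{rep}), and note that $16\sqrt{\pi/2}<21$. \hfill$\square$

\medskip
The next lemma uses the two-constants theorem \cite{Ran} in the following form. Let $H$ be analytic with $|H|\le1$ in the open unit disc $\mathbb D$, let $I\subset\mathbb D$ be a closed segment, and let $\omega$ be the harmonic measure of $I$ in $\mathbb D\setminus I$. Then $|H(z)|\le(\max_I|H|)^{\omega(z)}$. Estimates of this type were used for power series with bounded coefficients by Borwein, Erd\'elyi and K\'os \cite{BEK}. From now on, $I=[-1/2,-1/4]$.

\begin{lemma}\label{analytic}
Let $\Phi$ be analytic in $\mathbb D$ with $|\Phi(z)-1|\le\mu|1-z|$, where $\mu\ge1$. Then $\int_I|\Phi(z)|^2dz\ge e^{-C\mu}$.
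\end{lemma}

\noindent{\bf Proof of Lemma \ref{analytic}.}
Put $H(z)=\Phi(z)/[\sqrt2\{1+\mu(1-z)\}]$. Since $\mathrm{Re}(1-z)>0$, we have $|1+\mu(1-z)|^2\ge1+\mu^2|1-z|^2$, so $|H|\le\min(1,|\Phi|)$. At $z_0=1-1/(4\mu)$ we have $|H(z_0)|\ge1/3$.

The function $\omega$ has a positive minimum on $|z|=3/4$. By the maximum principle, $\omega(z)\ge c\log(1/|z|)$ for $3/4\le|z|<1$, so $\omega(z_0)\ge c/\mu$. The two-constants theorem now gives $\beta:=\max_I|H|\ge e^{-C\mu}$. By Cauchy's estimate, $|H'|\le2$ on $I$. Hence $|H|\ge\beta/2$ on a subinterval of $I$ of length $\beta/8$. \hfill$\square$

\medskip
Write $\theta=qt^2$ and $R=R(q,t)$. If $\theta>1$, then $R\ge q\theta^{-1/2}=\sqrt q/t$. If $\theta\le1$, then $R\ge q+\log(1/\theta)$. In both cases,
\begin{equation}\label{absorb}
R\ge\max\{\sqrt q,\ \log(1/t)\}.
\end{equation}
Thus constants and fixed powers of $t$ and $1/q$ can be absorbed into a factor $e^{-CR}$.

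\begin{lemma}\label{key}
Let $P,Q$ be laws on $\mathbb R^q$ with $\int|x_1|\,d(P+Q)\le1$ and $\int\sum_j|x_j|^\alpha\,d(P+Q)\le q$. Suppose the first marginal $\nu_1$ of $\nu=P-Q$ satisfies $\En(\nu_1)\ge t>0$.

(a) If $\alpha=1$ and $q\ge2$, then $\En(\nu)\ge c_qt^q$.

(b) If $t<1$, then $\En(\nu)\ge e^{-CR(q,t)}$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{key}.}
For $u>0$ let $h(u)=|\hat\nu_1(u)|/u$. Then $h(u)\le\min(1,2/u)$, and $\int_0^\infty h^2\ge3t/2$ by (\ref{rep}). Consequently,
\begin{equation}\label{band}
\int_{t/2}^{8/t}h(u)^2\,du\ge t/2 .
\end{equation}

(a) Write $\bi u=(u_1,\bi w)$ with $u_1>0$. We have $|\hat\nu(\bi u)-\hat\nu_1(u_1)|\le q\|\bi w\|$. On the set $\|\bi w\|\le u_1h(u_1)/(2q)$ it follows that $|\hat\nu(\bi u)|\ge u_1h(u_1)/2$ and $\|\bi u\|\le2u_1$. Restrict the first integral in (\ref{rep}) to this set. By H\"older's inequality and (\ref{band}),
\[
\En(\nu)\ge c_q\int_0^{8/t}h^{q+1}\ge c_q\,(t/2)^{(q+1)/2}(t/8)^{(q-1)/2}.
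\]

(b) By (\ref{band}) there is $T\in[t/2,8/t]$ with $h(T)\ge t/4$. The number $b=|\hat\nu_1(T)|\ge tT/4$ then satisfies
\begin{equation}\label{freq}
T^\alpha/b\le32\,t^{-\alpha},\qquad b^2/T\ge t^3/32 .
\end{equation}
We will deform the test function $e^{iTx_1}$ analytically into one that $M_\tau(\nu)$ controls.

\smallskip
{\it Step 1: Gaussian norms.} Let $\gamma_\tau$ be the $N(0,\tau^2)$ density. For $f(x)=\int e^{iux}\check f(u)\,du$, define the Hilbert norm $\|f\|_\tau^2=\int|\check f|^2/\gamma_\tau$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{dual}
\Big|\int\prod_jf_j(x_j)\,d\nu\Big|^2\le M_\tau(\nu)\prod_j\|f_j\|_\tau^2 .
\end{equation}
For $\tau>\sigma>0$ and real $a$, maximizing $\gamma_\sigma(u)/\gamma_\tau(u+a)$ over $u$ gives
\begin{equation}\label{shift}
\|e^{iax}f\|_\tau^2\le\frac\tau\sigma\exp\Big\{\frac{a^2}{2(\tau^2-\sigma^2)}\Big\}\|f\|_\sigma^2 .
\end{equation}
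The function $g_\tau(x)=e^{-\tau^2x^2/2}$ has $\check g_\tau=\gamma_\tau$. Hence $\|g_\tau\|_\tau=1$ and $\langle f,g_\tau\rangle_\tau=f(0)$.

The functions $(\sigma x)^ng_\sigma(x)/\sqrt{n!}$, $n\ge0$, are orthonormal for $\|\cdot\|_\sigma$ \cite{SHS}. Indeed, the corresponding $\check f/\gamma_\sigma$ are the normalized Hermite polynomials in $u/\sigma$, up to factors of modulus one. Therefore the Poisson probabilities
\[
\pi_n(x)=g_\sigma(x)\,(\sigma^2x^2/2)^n/n!
\]
are orthogonal, with $\|\pi_n\|_\sigma^2=\binom{2n}{n}4^{-n}\le1$.

\smallskip
{\it Step 2: a modified Poisson generating function.} Let $\sigma>0$ and $L\ge1$, to be chosen below. For $|z|\le1$ put
\[
w(n)=\min\{n,\lceil\sqrt{Ln}\,\rceil\},\qquad \psi_z(x)=\sum_{n\ge0}z^{w(n)}\pi_n(x).
\]
Then $|\psi_z|\le1$, $\psi_1=1$, and $\sqrt n\le w(n)\le\min(n,2\sqrt{Ln})$. With $y=\sigma|x|$, Jensen's inequality gives
\begin{equation}\label{lip}
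|1-\psi_z(x)|\le|1-z|\sum_nw(n)\pi_n(x)\le|1-z|\min(y^2/2,\sqrt{2L}\,y)\le2L^{1-\alpha/2}y^\alpha|1-z| .
\end{equation}
Now let $z\in I$. By orthogonality,
\begin{equation}\label{three}
\|\psi_z\|_\sigma^2\le\sum_{n\ge0}4^{-\sqrt n}\le3 .
\end{equation}
At the bandwidth $\tau=\sigma\sqrt{1-z}$ there is a better bound. We have $\sum_nz^n\pi_n=g_\tau$. Also, $w(n)=n$ for $n\le L$, and $w(n)\ge\sqrt{Ln}$ for $n>L$. Hence
\[
\|\psi_z-g_\tau\|_\sigma^2\le4\sum_{n>L}4^{-\sqrt{Ln}}\le4\cdot2^{-L}\sum_{n\ge1}2^{-\sqrt n}\le20\cdot2^{-L}.
\]
The difference $\psi_z-g_\tau$ vanishes at $0$, so it is orthogonal to $g_\tau$ for $\|\cdot\|_\tau$. Applying (\ref{shift}) to it, with $a=0$ and $\tau/\sigma\le5/4$, we obtain
\begin{equation}\label{near}
\|\psi_z\|_\tau^2\le1+25\cdot2^{-L}\qquad\text{for }\tau=\sigma\sqrt{1-z},\ z\in I.
\end{equation}

\smallskip
{\it Step 3: moving from $z=1$ to $I$.} Define
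\[
\Phi(z)=\int e^{iTx_1}\prod_j\psi_z(x_j)\,d\nu(\bi x).
\]
This function is analytic in $\mathbb D$, and $|\Phi(1)|=b$. By (\ref{lip}), the moment assumption and (\ref{freq}),
\[
|\Phi(z)-\Phi(1)|\le2qL^{1-\alpha/2}\sigma^\alpha|1-z|\le b\mu|1-z|,\qquad\mu=64\,qL^{1-\alpha/2}\Big(\frac{\sigma}{Tt}\Big)^\alpha .
\]
If $\mu\ge1$, Lemma \ref{analytic} applied to $\Phi/\Phi(1)$ gives
\begin{equation}\label{prop}
\int_I|\Phi(z)|^2dz\ge b^2e^{-C\mu}.
\end{equation}

\smallskip
{\it Step 4: choice of $\sigma$ and $L$.} Suppose first that $\theta>1$. Take $\sigma=T/\sqrt R$ and $L=\log(e\theta)$. Since $R^{1+\alpha/2}=qt^{-\alpha}L^{1-\alpha/2}$, we have $\mu=64R$. Moreover, $q2^{-L}\le q\theta^{-1/2}\le R$. For $z\in I$ and $\tau=\sigma\sqrt{1-z}$ we have $\tau^2-\sigma^2\ge\sigma^2/4$. So (\ref{shift}), (\ref{three}) and (\ref{near}) yield
\[
\|e^{iTx}\psi_z\|_\tau^2\le4e^{2R},\qquad\|\psi_z\|_\tau^{2(q-1)}\le e^{25R}.
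\]
By (\ref{dual}), $M_\tau(\nu)\ge e^{-27R}|\Phi(z)|^2/4$. Substitute $\tau=\sigma\sqrt{1-z}$ in (\ref{rep}) and use (\ref{prop}). As $\sigma\le T$, we find
\[
\En(\nu)\ge\frac c\sigma\,e^{-27R}\int_I|\Phi(z)|^2dz\ge\frac{b^2}{T}\,e^{-CR}.
\]

Suppose next that $\theta\le1$. Take $\sigma=Tt$ and $L=1$, so that $\mu=64q$. By (\ref{prop}), some $z\in I$ has $|\Phi(z)|^2\ge b^2e^{-Cq}$. For $2T/\sqrt q\le\tau\le3T/\sqrt q$ we have $\tau^2-\sigma^2\ge3T^2/q$ and $\tau/\sigma\le3/\sqrt\theta$. By (\ref{dual}), (\ref{shift}) and (\ref{three}),
\[
M_\tau(\nu)\ge b^2e^{-Cq}(\sqrt\theta/9)^q\ge b^2e^{-CR}.
\]
Integrating over this range of $\tau$ again gives $\En(\nu)\ge(b^2/T)e^{-CR}$. In both cases, (\ref{freq}) and (\ref{absorb}) finish the proof. \hfill$\square$

\medskip
The last lemma removes low frequencies by a device familiar from Wiener's Tauberian theorem.

\begin{lemma}\label{gap}
Let $t_0<t_c$. There is a real feature $S$, with law $P$ in class 1 and law $Q$ in the other classes, such that $\rho(S)>t_0$, all moments are finite, and $\hat P=\hat Q$ on $[-1,1]$. For each integer $N\ge1$ there is also a bounded feature of this form with $\rho(S)>t_0$ and $|\hat P(u)-\hat Q(u)|\le C|u|^N$. The laws and $C$ depend only on $t_0$, $p_*$ and, in the second case, $N$.
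\end{lemma}

\noindent{\bf Proof of Lemma \ref{gap}.}
Let $P_0$ be uniform on $\{-1,1\}$, and let $Q_0$ be the point mass at $0$. Take a real Schwartz function $\varphi$ with $\hat\varphi=1$ on $[-1,1]$, and put $\varphi_a(x)=\varphi(x/a)/a$. Taylor's formula gives
\[
f(x):=\{(P_0-Q_0)*\varphi_a\}(x)=\frac12\int_{-1}^1(1-|y|)\varphi_a''(x+y)\,dy .
\]
Thus $\int f=0$, and $\int(1+|x|)|f|\,dx=O(1/a)$ as $a\to\infty$. With $\beta=\int f_+=\int f_-$, set
\[
P=\frac{P_0+f_-\,dx}{1+\beta},\qquad Q=\frac{Q_0+f_+\,dx}{1+\beta}.
\]
Then $\hat P(u)-\hat Q(u)=(\cos u-1)\{1-\hat\varphi(au)\}/(1+\beta)$, which vanishes for $|u|\le1/a$. All mean distances converge to those under $P_0$ and $Q_0$, so the GDC tends to $t_c$ by Example 3.2. Fix a large $a$ and divide the feature by $a$. For the bounded version, use a smooth compactly supported $\varphi$ with integral one whose moments of orders $1,\dots,N-1$ vanish. \hfill$\square$

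\medskip
\noindent{\bf Proof of Theorem \ref{above}.}
Let $d^{kl}$, $d_j^{kl}$ and $D_j^{kl}$ be the quantities of Lemma \ref{thin} for the pair $F_k,F_l$. By \textbf{G1},
\[
\sum_{k\ne l}p_kp_lD_j^{kl}=\Delta_j-\sum_kp_k(2-p_k)\Delta(X_j|k)\ge\{1-(2-p_*)(1-t)\}\Delta_j=(2-p_*)(t-t_c)\Delta_j .
\]
We have $2-p_*\ge3/2$ and $\sum_{k\ne l}p_kp_ld_j^{kl}\le\Delta_j$. With $\eta=(t-t_c)/2$, it follows that
\[
(t-t_c)\Delta_j\le\sum_{k\ne l}p_kp_l(D_j^{kl}-\eta d_j^{kl})_+ .
\]
Take Euclidean norms over $j$. The triangle inequality, Lemma \ref{thin}, the Cauchy--Schwarz inequality and (\ref{gcov}) give
\[
(t-t_c)\Big(\sum_j\Delta_j^2\Big)^{1/2}\le\sum_{k\ne l}p_kp_l\Big\{\frac{21}\eta d^{kl}\En(F_k-F_l)\Big\}^{1/2}\le\Big\{\frac{42}\eta\Delta(\bi X)\,\gCov(\bi X)\Big\}^{1/2}.
\]
This is the first inequality in (\ref{cubic}), and the second follows from (\ref{Delta}). Under \textbf{G2},
\[
\Delta(\bi X)\le2\Big(\sum_j\E|X_j-\E X_j|^\alpha\Big)^{1/\alpha}\le2Bq^{1/\alpha-1/2}\Big(\sum_j\Delta_j^2\Big)^{1/2},
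\]
which proves $\low_q(t)\ge cq^{1-2/\alpha}$.

For the upper bound, use Example 3.1 with $A=\epsilon q^{1/\alpha}$ and $\epsilon=(1-t)p_*(1-p_*)$. We have $\Delta(X_j|k)\le2A/q\le2\epsilon$ and $\Delta_j\ge2p_*(1-p_*)$, so \textbf{G1} holds. The left side of \textbf{G2} is at most $2(1+\epsilon)\le4$, so \textbf{G2} holds for $B\ge4/p_*$. The case $q=1$ is now trivial. For $q\ge2$ we have $\Delta(\bi X)\ge A/2$ and
\[
\En(F_1-F_2)=2(1-1/q)\big(\sqrt{q+2A^2}-\sqrt2A\big)+2/\sqrt q\le3q/A .
\]
Therefore $\rho(\bi X)\le2q/A^2=2\epsilon^{-2}q^{1-2/\alpha}$. \hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{below}.}
(i) Translate, reorder and rescale so that $\E\bi X=0$ and $\Delta_1=\max_j\Delta_j=1$. Then $\Delta(\bi X)\le q$. Let $E_k$ be the energy distance between the first marginals of $F_k$ and $F$, and put
\[
a_k=\int|x_1|\,d(F_k+F)+\Big\{\frac1q\int\sum_j|x_j|^\alpha\,d(F_k+F)\Big\}^{1/\alpha}.
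\]
We have $E_k\le2a_k$ and $\sum_kp_kE_k\ge t$. By Jensen's inequality, $\sum_kp_ka_k\le4B$. Hence, with $t'=t/(8B)$,
\begin{equation}\label{good}
\sum_{k:\,E_k\ge t'a_k}p_kE_k\ge t/2 .
\end{equation}
For a class in this sum, apply Lemma \ref{key}(b) to $F_k$ and $F$ after dividing $\bi x$ by $a_k$. Since $\En$ scales linearly,
\[
\En(F_k-F)\ge a_ke^{-CR(q,t')}\ge\tfrac12E_ke^{-CR(q,t')}.
\]
By (\ref{gcov}) and (\ref{good}), $\rho(\bi X)\ge t(4q)^{-1}e^{-CR(q,t')}$. From the definition of $R$, the ratio $R(q,t')/R(q,t)$ is bounded in terms of $B$ alone. Now (\ref{absorb}) proves (i).

(ii) Here constants depend only on $t_0$ and $p_*$. Take $S$ from the first part of Lemma \ref{gap}, and choose $\epsilon\in(0,1/8]$ so that
\[
(1-4\epsilon)^2\gCov(S)\ge t_0\Delta(S)+6\epsilon .
\]
Use Example 3.3 with
\[
L=1+|\log\theta|,\qquad\zeta=\frac R{qL},\qquad s=\lfloor\epsilon q\zeta\rfloor,\qquad A=t^{-1}\zeta^{-1/\alpha}.
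\]
If $\theta\le1$, then $\zeta=1$ and $A^2=q/\theta$. If $\theta>1$, then $\zeta=(\theta L^2)^{-\alpha/(2+\alpha)}\le\theta^{-1/3}$ and $A^2=RL$. In both cases, $A\le\sqrt q\,e^L$ and $R/L\ge\sqrt q/\log(eq)$. Suppose first that $q\ge q_0$ for a large constant $q_0$. Then $s\ge\epsilon R/(2L)$.

{\it The members.} We have $\Pr(W_j\ne0)\le\epsilon\zeta$, $\E W_j\le2\epsilon/t$ and $\E W_j^\alpha\le(2/t)^\alpha$. The sum $Z_j+W_j$ vanishes with probability at least $1-2\epsilon$, so its characteristic function has modulus at least $1-4\epsilon$. By (\ref{rep}),
\[
\gCov(X_j)\ge(1-4\epsilon)^2\gCov(S)\ge t\Delta(S)+6\epsilon .
\]
Also, $\epsilon/t\le\Delta(Z_j)\le\Delta_j\le\Delta(S)+6\epsilon/t$. Thus \textbf{G1} holds, and \textbf{G2} holds for $B\ge2\{(\E S^2)^{1/2}+3\}/\epsilon$.

{\it The group.} Let $\nu=F_1-F_2$. Its Fourier transform vanishes on $[-1,1]^q$, and everywhere $|\hat\nu(\bi u)|\le2|\E e^{i\bi u^T\bi W}|$. Hence
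\[
M_\tau(\nu)\le4\min\{2qe^{-1/(2\tau^2)},\ \Gamma(\tau)\},\qquad\Gamma(\tau)=\E e^{-\tau^2\|\bi W-\bi W'\|^2/2}.
\]
The function $\Gamma$ is nonincreasing. Splitting (\ref{rep}) at any $\sigma>0$ gives
\begin{equation}\label{split}
\En(\nu)\le8qe^{-1/(2\sigma^2)}+4\Gamma(\sigma)/\sigma .
\end{equation}
Put $y=\sigma A$, and condition on $J$, $J'$ and $\bi W'$. A coordinate in $J\setminus J'$ contributes a factor at most $e^{-y^2/2}$ to $\Gamma(\sigma)$. A coordinate in $J\cap J'$ contributes at most $\sqrt{2\pi}/y\le3/y$, because $W_j$ has density at most $1/A$. A fixed set of $i$ coordinates lies in $J'$ with probability at most $(s/q)^i$. Expanding the product below therefore gives
\[
\Gamma(\sigma)\le\E\prod_{j\in J}\Big(e^{-y^2/2}+\frac3y1\{j\in J'\}\Big)\le\Big(e^{-y^2/2}+\frac{3\epsilon\zeta}y\Big)^s .
\]
Choose $\sigma$ so that $y=2\sqrt L$ if $\theta>1$, and $y=2\theta^{-1/4}=2e^{(L-1)/4}$ if $\theta\le1$. In both cases,
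\[
y^2/2\ge L+1,\qquad\zeta/y\le\tfrac12e^{-(L-1)/4},\qquad R/8\le\sigma^{-2}\le A^2 .
\]
The first two inequalities give $\Gamma(\sigma)\le e^{-sL/4}\le e^{-\epsilon R/8}$. Since $\Delta(\bi X)\ge\Delta(S)$, the bound (\ref{split}) yields
\[
\rho(\bi X)\le Cq\,e^{L}e^{-\epsilon R/8}\le e^{-\epsilon R/16}.
\]
The last step holds for large $q_0$, because $R\ge\sqrt q$ and $R/L\ge\sqrt q/\log(eq)$.

Finally, let $q<q_0$. Let $X_1$ equal $1\{Y=1\}$ with probability $\sqrt t$, and an independent Bernoulli$(p_*)$ variable otherwise. Put $X_j=X_1$ for all $j$. Then $\rho(\bi X)=\rho(X_1)=t$, and \textbf{G2} holds for $B\ge1/p_*$. Since $R\le C\log(1/t)$ for $q<q_0$ and $t<1/2$, this proves (ii). \hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{fixed}.}
Use the notation of the proof of Theorem \ref{below}(i), with $\alpha=B=1$. For the classes in (\ref{good}), Lemma \ref{key}(a) gives
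\[
\En(F_k-F)\ge c_qa_k(E_k/a_k)^q\ge c_q(t/8)^{q-1}E_k .
\]
Sum with weights $p_k$ and use $\Delta(\bi X)\le q$ to obtain the lower bound.

For the upper bound, use Example 3.4 with $A\ge1$. Take for $S$ the bounded feature of Lemma \ref{gap} with $t_0=1/4$ and $N=q$. Constants now depend on $q$ and $p_*$. Each of $\Delta_j$, $\Delta(\bi X)$ and $(\E X_j^2)^{1/2}$ lies between $cA$ and $CA$, and $\gCov(X_j)=\gCov(S)/q^2$. So \textbf{G2} holds for a constant $B$, and $\rho(X_j)\ge t_1/A$ for a constant $t_1>0$. Moreover,
\[
\hat F_1(\bi u)-\hat F_2(\bi u)=\frac1q\sum_j\{\hat P(u_j)-\hat Q(u_j)\}\exp\Big(-\frac{A^2}2\sum_{i\ne j}u_i^2\Big).
\]
By (\ref{rep}), the convexity of the square, and $\|\bi u\|\ge|u_j|$,
\[
\En(F_1-F_2)\le CA^{1-q}\int_{\mathbb R}\frac{\min(1,|u|^{2q})}{|u|^{q+1}}\,du\le CA^{1-q}.
\]
Hence $\rho(\bi X)\le CA^{-q}$. Take $A=t_1/t$. \hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{iid}.}
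Let $\phi_k$ be the class characteristic functions of $S$. We have $T<\infty$ because $\rho(S)>0$. Since $T>0$, all classes have the same mean and the same variance $v^2>0$. If $S_k,S_k'$ are independent draws from class $k$, then
\[
\Gamma_k(\tau):=\E|\phi_k(\tau G_1)|^2=\E e^{-\tau^2(S_k-S_k')^2/2}
\]
is decreasing, and equals $1-v^2\tau^2(1+o(1))$ as $\tau\to0$. By (\ref{Delta}), $\log\Delta(\bi X)=O(\log q)$, so only the energy distances in (\ref{gcov}) matter. Fix $\eta\in(0,1)$.

We have $|\hat F_k-\hat F_l|^2\le2(|\hat F_k|^2+|\hat F_l|^2)\sum_j1\{|u_j|>T\}$. Hence
\[
M_\tau(F_k-F_l)\le8q\,e^{-T^2/(2\tau^2)}\max_i\Gamma_i(\tau)^{q-1}.
\]
Choose $\tau_0$ so that $\max_i\Gamma_i(\tau)\le e^{-(1-\eta)v^2\tau^2}$ for $\tau\le\tau_0$. The range $\tau>\tau_0$ contributes $O(qe^{-cq})$ to (\ref{rep}). On the range $\tau\le\tau_0$, use
\[
\frac{T^2}{2\tau^2}+(q-1)v^2\tau^2\ge vT\sqrt{2(q-1)}
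\]
and the integrability of $\tau^{-2}e^{-\eta T^2/(2\tau^2)}$. We obtain $\limsup q^{-1/2}\log\rho(\bi X)\le-(1-\eta)\sqrt2\,vT$.

Conversely, choose $k,l$ and an interval in $(T,T+\eta)$ on which $|\phi_k-\phi_l|\ge c$. Restrict the expectation defining $M_\tau$ to the event that $\tau G_1$ lies in this interval and $|\tau G_j|\le T$ for $j\ge2$. On that event, $\hat F_k-\hat F_l$ equals $(\phi_k-\phi_l)(\tau G_1)\prod_{j\ge2}\phi_k(\tau G_j)$. For small $\tau$, therefore,
\[
M_\tau(F_k-F_l)\ge c\,e^{-(T+\eta)^2/(2\tau^2)}\{\Gamma_k(\tau)-2e^{-T^2/(2\tau^2)}\}^{q-1}.
\]
Integrate over $[\tau_q,(1+\eta)\tau_q]$, where $\tau_q^2=T/(v\sqrt{2q})$. This gives
\[
\liminf_{q\to\infty}q^{-1/2}\log\rho(\bi X)\ge-\frac{vT}{\sqrt2}\{(1+\eta/T)^2+(1+\eta)^2\}.
\]
Letting $\eta\to0$ proves the limit. The existence statement is Lemma \ref{gap}.

We also verify the claim about the bounded feature in Example 3.2. As $N\ge3$, its class laws have a common positive variance, so $\Gamma_k(\tau)\le e^{-c\min(\tau^2,1)}$. Telescoping the products gives
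\[
M_\tau(F_1-F_2)\le Cq^2\min(\tau^{2N},1)\,e^{-c(q-1)\min(\tau^2,1)}.
\]
By (\ref{rep}), $\En(F_1-F_2)=O(q^{5/2-N})$. By (\ref{Delta}), $\rho(\bi X)=O(q^{2-N})$. \hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{screen}.}
With probability tending to one, every class size $n_k$ is at least $np_*/2$. Let $F_{k,n}$ be the empirical law of class $k$. Applying (\ref{gcov}) to the empirical distribution gives
\[
\hat\rho\,\hat\Delta=\frac12\sum_{k,l}\hat p_k\hat p_l\,\En(F_{k,n}-F_{l,n})+\frac1n\Big\{\hat\Delta-\sum_k\hat\Delta(k)\Big\}.
\]
Given the labels, $\hat\Delta(k)$ has mean $\Delta(\bi X|k)\le\Delta(\bi X)/p_*$, and $\En(F_{k,n}-F_k)$ has mean $\Delta(\bi X|k)/n_k$. Also, $\E\hat\Delta=\Delta(\bi X)$. By (\ref{rep}), $\sqrt{\En}$ satisfies the triangle inequality. Markov's inequality therefore gives, along any sequence of groups,
\begin{equation}\label{sample}
\frac{\hat\rho\,\hat\Delta}{\Delta(\bi X)}=\big\{(1+o_P(1))\sqrt{\rho(\bi X)}+O_P(n^{-1/2})\big\}^2+O_P(n^{-1}),\qquad\frac{\hat\Delta}{\Delta(\bi X)}=O_P(1).
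\end{equation}
For fixed $t$, the rate $R(q,t)$ is of order $\{q(\log eq)^{1-\alpha/2}\}^{2/(2+\alpha)}$.

(i) If $t<t_c$, then $R(q_n,t)=o(\log n)$, and Theorem \ref{below} gives $n^\kappa\rho(\bi X)\to\infty$. If $t>t_c$, Theorem \ref{above} gives the same conclusion. By (\ref{sample}), $n^\kappa\hat\rho\to\infty$ in probability.

(ii) If $t<t_c$, use Example 3.3 and note that $R(q_n,t)/\log n\to\infty$. If $t>t_c$, use Example 3.1. With the parameters chosen in the proofs above, $n^\kappa\rho(\bi X)\to0$ in both cases.

In each example, $\bi X$ is a sum of at most three independent vectors $\bi U$, and each satisfies $\E\|\bi U-\bi U'\|^2\le C\Delta(\bi U)^2$. This follows from (\ref{Delta}) for $\bi S$, $\bi Z$ and $(\xi,\dots,\xi)^T$, and it is immediate for the single spike. For $\bi W$, use $\|\bi W-\bi W'\|^2\le8A^2s$ and
\[
\Delta(\bi W)\ge A\,\E|J\setminus J'|/\sqrt s\ge A\sqrt s/2 .
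\]
Since $\Delta(\bi X)\ge\Delta(\bi U)$ for each summand, $\E\|\bi X-\bi X'\|^2\le C\Delta(\bi X)^2$. The $U$-statistic $\hat\Delta/\Delta(\bi X)$ thus has mean one and variance $O(1/n)$. By (\ref{sample}), $n^\kappa\hat\rho\to0$ in probability. \hfill$\square$

\end{document}
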